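\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{appendix}
\newcommand{\BE}{{\mathbb E}}
\newcommand{\BP}{{\mathbb P}}
\newcommand{\BR}{{\mathbb R}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\QEDA}{\hfill\ensuremath{\blacksquare}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\clip}{clip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{theoremprime}{Theorem 1'}

\begin{document}

\title{Learning polytopes with few facets \\ is hard for statistical queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Suppose we receive uniformly random points from an unknown polytope in $\BR^d$ with polynomially many facets.
Polynomially many points are enough to identify it approximately, but can it also be found efficiently?
Moment methods achieve this for parallelepipeds and simplices. The general question goes back to
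Frieze, Jerrum and Kannan and to Goyal and Rademacher.

We show that the answer is negative for all algorithms that use the data through approximate averages
(``statistical queries''). Even for $d+d^\eps$ facets and total variation error $1-\eps$, they need
averages of precision $d^{-\Omega(\log d/(\log\log d)^3)}$, or more than quasi-polynomially many of them.

The construction also applies to learning intersections of $m$ halfspaces from noise-free Gaussian examples.
There it shows that the known $d^{O(\log m)}$ algorithm is optimal in this model, up to a factor
$O((\log\log m)^2)$ in the exponent.
\end{abstract}

\section{Problem description}
Let $P\subset\BR^d$ be an unknown polytope with at most $m$ facets, and suppose we can draw independent
points from the uniform distribution on $P$. We want to output a distribution that is close to this one
in total variation distance. How much work does that take?

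If only the number of points counts, the problem is easy. Take the polytope of least volume among those
that have $m$ facets and contain the sample. By a VC dimension argument, a number of points polynomial
in $d$ and $m$ suffices. However, this does not give an efficient procedure.

Frieze, Jerrum and Kannan \cite{FJK} found a polynomial time algorithm for parallelepipeds and asked for
other convex bodies. Goyal and Rademacher \cite{GR} showed that general convex bodies need
$2^{\Omega(\sqrt d)}$ points, and pointed out that this obstacle disappears for polynomially many facets.
Anderson, Goyal and Rademacher \cite{AGR} solved the case of simplices, $m=d+1$, and recorded that
efficient learning of polytopes with polynomially many facets remained open.

The algorithms of \cite{FJK,AGR} use the sample only to estimate expectations, namely moments and their
derivatives. The standard model for this kind of access is the \emph{statistical query} (SQ) model
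\cite{Kearns,FGRVX}. A query is a measurable function $q:\BR^d\to[-1,1]$, and an oracle of
\emph{tolerance} $\tau$ may answer it with any number within $\tau$ of
\[
   \frac{1}{\vol P}\int_P q(x)\,dx .
\]
The algorithm may be randomized, may choose its queries adaptively, and may spend unlimited time between them.
It has to succeed for every admissible oracle. An empirical average has tolerance $\tau$ after about
$\tau^{-2}$ points, so ``efficient'' means that $1/\tau$ and the number of queries are polynomial.

In this model the question reads: Is there an efficient algorithm that learns all polytopes with
polynomially many facets?

\section{Our contributions}
{\bf For uniform samples}, we prove that there is none (Theorem 1). For every fixed $\eps\in(0,1)$, learning
polytopes with $d+d^\eps$ facets to total variation error $1-\eps$ requires tolerance
\[
   d^{-\Omega\left(\log d/(\log\log d)^3\right)}
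\]
or $\exp(d^{\Omega(1/\log\log d)})$ queries. This remains true if the learner is given a polytope $P_0\supset P$
of which $P$ fills a constant fraction, so the difficulty does not come from locating or rescaling $P$.

{\bf For Gaussian samples}, we get a lower bound $d^{\Omega(\log m/(\log\log m)^2)}$ for weakly learning
intersections of $m$ halfspaces from correctly labeled examples, in dimension $d=m^{\Theta(1/\log\log m)}$
(Theorem 1'). This nearly matches the upper bound $d^{O(\log m)}$ of \cite{KOS}.

The usual way to prove such bounds is to hide a subspace in which the data have the same low degree moments
as a Gaussian. Convexity forbids this, since restricting a Gaussian to a convex set lowers the variance in
the relevant directions \cite{Vempala}. We therefore let our convex set be visible in degrees up to 4,
and make it invisible from there up to a large degree $R$, in a multiplicative sense (Lemma \ref{block}).
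Then we intersect many copies of it, placed in overlapping subspaces. The subspaces are chosen such that
the visible parts combine to a function that does not depend on their hidden position (Lemma \ref{hide}).

Both theorems are unconditional. They are statements about the SQ model, and do not exclude polynomial time
algorithms that use individual sample points in some other way.

\section{Related work}
Besides \cite{FJK,AGR}, see \cite{NR} for a simpler algorithm for parallelepipeds.
The lower bound of \cite{GR} is information theoretic, and so cannot apply to polytopes with polynomially
many facets. We are not aware of an earlier superpolynomial lower bound for this class.

Under the Gaussian distribution, \cite{KOS} learns intersections of $m$ halfspaces to constant error in time
$d^{O(\log m)}$. Without noise this only requires estimates of Hermite coefficients, so it is an SQ algorithm.
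In \cite{Vempala} the dimension is first reduced to $m$ using second moments, and \cite{KTZ} works with positive
examples only. Recent bounds under a margin assumption are in \cite{PV}.

The lower bounds that we know of concern three other situations:
\begin{itemize}
  \item[a)] The distribution of the examples is designed to be hard, and is not log-concave \cite{KS,Tiegel}.
  \item[b)] The examples are Gaussian, but the labels are corrupted adversarially \cite{HSSV}.
  \item[c)] The examples come from a Gaussian restricted to a set that is not convex \cite{DKPZ}.
\end{itemize}
In our problem the data are exactly uniform on a convex set, so none of these freedoms is available.

Several of our tools are borrowed. Deriving SQ bounds from vanishing moments in a hidden direction is the
method of \cite{DKS}. Intersections of many random halfspaces far from the origin were used by Nazarov
\cite{Nazarov}, and the random maximum in Lemma \ref{randomconvex} is de Haan's representation of a max-stable process
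\cite{deHaan}. Turning approximate moment identities into exact ones by a topological argument is known from the
construction of designs \cite{BRV,Kane}. Our subspaces come from real mutually unbiased bases \cite{CS,CCKS}.

\section{From uniform to Gaussian samples}
We want to hide information by rotations, so we first need a known polytope that has a nearly Gaussian marginal.
An error that is inverse polynomial in the number of facets would not be enough, because queries of polynomial
precision could see it. The following Lemma does much better.
\begin{lemma}\label{shadow}
For every integer $B\geq2$ there is a polytope $Q_B$ of dimension $2B^2+1$ with at most $6B^2$ facets such that
the first coordinate of a uniform point of $Q_B$ has total variation distance $O(e^{-B/8})$ from $N(0,1)$.
\end{lemma}
\noindent
(Proof in appendix B. The idea is to write a concave polynomial as an average of piecewise linear functions
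whose kinks are order statistics.)

\medskip\noindent
Until section \ref{sec:lower} we can therefore work with the standard Gaussian measure, denoted by $\gamma$ in every
dimension. Everything depends on one integer $R$, which is assumed to be sufficiently large. We set
\[
   k:=R^8,\qquad \Lambda:=k^R,\qquad p:=\Lambda^{-10},\qquad w:=12\log(1/p),
\]
so that $\log\Lambda$ and $w$ are of order $R\log R$. Almost all of the mass of $\gamma$ on $\BR^k$ lies in the shell
\[
   S:=\big\{u\in\BR^k:\ \big||u|^2-k\big|\leq R^5\big\},\qquad \gamma(\BR^k\setminus S)\leq 2e^{-R^2/8}.
\]

\section{A random convex function}
Let $\varphi$ be a random convex function on $\BR^k$, let $Y$ be an independent standard exponential variable, and let
$b$ be large. The ``cut'' $\{\varphi+Y>b\}$ has a convex complement, and it contains a given point $u$ with probability
about $e^{-b}\,\BE e^{\varphi(u)}$. We want this probability to be very close to a polynomial of degree 4.

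To keep the individual cuts small, $\varphi$ will contain a large random linear term. This contributes
to $\BE e^{\varphi(u)}$ a factor that is exponential in $|u|^2$, and a second convex term has to turn it into a
polynomial. The second term cannot use $|u|^2$ itself, since it must have few affine pieces.
But a maximum of random affine functions gives a multiple of $|u|^2$ plus Gumbel noise. This leads to a problem in one variable.
\begin{lemma}\label{onedim}
Let $r$ be a sufficiently large integer, $L:=5\log r$, $\kappa:=1/(16L)$, and let $G$ be a standard Gumbel variable.
There are a convex nondecreasing function $\psi:\BR\to\BR$ and a quadratic polynomial $v_0$ such that
\begin{itemize}
  \item[a)] $\psi$ is constant on $(-\infty,-L]$, affine on $[L,\infty)$, has slope at most $4\kappa$, and $\psi(0)=O(1)$,
  \item[b)] $3/4\leq v_0(s)\leq O(1+s^2)$ for all $s$,
  \item[c)] $e^{\kappa s}\,\BE e^{\psi(s+G)}=v_0(s)+O\big((4|s|)^r\big)$ for $|s|\leq1/4$.
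\end{itemize}
\end{lemma}
\noindent
(Proof in appendix C. We start from an exact solution that is convex only on $[-L,L]$, change it outside, and
repair the first $r$ derivatives with Laguerre functions.)

\medskip\noindent
It is essential that $1/\kappa$ grows only like $\log r$, because it will appear in the exponent of the number of facets.
\begin{lemma}\label{randomconvex}
There are a random function $\varphi_0$ on $\BR^k$, which is a maximum of $\exp(O(R\log^2R))$ affine functions,
and a function $v(u)$, which is a quadratic polynomial in $|u|^2$ with
\[
   3/4\leq v(u)\leq O\big(1+(|u|^2-k)^2/R^{12}\big),
\]
such that the following holds. Let $a\sim N(0,\frac wk I_k)$ be independent of $\varphi_0$ and put
\[
   \varphi(u):=\ip au-w/2+\varphi_0(u).
\]
Then, uniformly for $u\in S$,
\[
   \BE e^{\varphi(u)}=v(u)+O(\Lambda^{-8}),\qquad \BE e^{2\varphi_0(u)}=O(1).
\]
\end{lemma}
\noindent
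(Proof in appendix D.)

\section{A polytope without middle degrees}
Put $V:=p\cdot v$. If we remove a suitable number of independent cuts, a point $u\in S$ survives with probability
close to $e^{-V(u)}$. The low degree moments of the remaining set are close to their expectations, but only up to an error that is
inverse polynomial in the number of cuts. Again this is not enough. By moving the cuts slightly we can make the error exactly zero.
\begin{lemma}\label{block}
There is a polytope $C\subset\BR^k$ with $\exp(O(R\log^2R))$ facets such that
\begin{equation}
   \one_C=e^{-V}\,(1+\xi),\label{eq:factor}
\end{equation}
where $\xi$ is orthogonal in $L^2(\gamma)$ to all polynomials of degree at most $R$. Moreover $|\xi|\leq1$ and
$\|\xi\|_2^2=O(p)$.
\end{lemma}
\noindent
Proof in appendix E.\\
Idea: Shifting each cut by a small polynomial in its own vector $a$ multiplies the probability of removing $u$
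by approximately $1+\delta h(u)$, where $h$ is a polynomial of our choice. So the moments can be pushed in every direction,
and Brouwer's theorem gives a position where they are exactly right.

\section{Hiding the low degrees}
The factor $e^{-V}$ in \eqref{eq:factor} would give away a hidden copy of $C$. However, when we intersect several
copies, their polynomials $V$ add up, and we can arrange that the sum is rotation invariant.

Let $n$ be the power of 4 with $\Lambda\leq n<4\Lambda$. Let $Z\subset\BR^n$ be the union of $n/2+1$ mutually
unbiased orthonormal bases (see appendix A). Then $|Z|=n(n+2)/2\leq n^2$, distinct vectors of $Z$ have inner product at most
$n^{-1/2}$ in absolute value, and the tensors $\sum_{z\in Z}z^{\otimes2}$ and $\sum_{z\in Z}z^{\otimes4}$ are
invariant under orthogonal maps. For an orthogonal $n\times n$ matrix $A$ define
\[
   K_A:=\big\{x\in\BR^{n\times k}:\ x^\top Az\in C\ \hbox{ for all }z\in Z\big\}.
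\]
Since $V$ is an even polynomial of degree 4, the function
\[
   U(x):=\sum_{z\in Z}V(x^\top Az)\geq0
\]
does not depend on $A$, and \eqref{eq:factor} gives
\begin{equation}
   \one_{K_A}(x)=e^{-U(x)}\prod_{z\in Z}\big(1+\xi(x^\top Az)\big).\label{eq:product}
\end{equation}
A fixed query can hardly tell the product in \eqref{eq:product} from 1:
\begin{lemma}\label{hide}
Let $q:\BR^{n\times k}\to[-1,1]$ be measurable and let $A$ be Haar distributed. With probability at least $1-e^{-n^{1/4}}$,
\[
   \Big|\int q\cdot\big(\one_{K_A}-e^{-U}\big)\,d\gamma\Big|\leq n^{-R/25}.
\]
\end{lemma}
\noindent
(Proof in appendix F. After multiplying out, terms with many factors are small because $\xi$ is small, and
terms with few factors are nearly orthogonal for different $A$.)

\medskip\noindent
The set $K_A$ misses only a mass of order $n^{-8}$. We amplify this with independent copies.
\begin{lemma}\label{copies}
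Fix $\beta\in(0,1/2]$. For large $R$ there are a dimension $d_0\in[n,n^{10}]$, a fixed function $f_*:\BR^{d_0}\to[0,1]$ with
$\int|f_*-\beta|\,d\gamma\leq1/n$, and a random intersection $K\subset\BR^{d_0}$ of $m_0=\exp(O(R\log^2R))$
halfspaces, such that for every measurable $q:\BR^{d_0}\to[-1,1]$
\[
   \BP\Big[\,\Big|\int q\cdot(\one_K-f_*)\,d\gamma\Big|>n^{-R/30}\Big]\leq e^{-n^{1/5}}.
\]
\end{lemma}
\noindent
(Proof in appendix G.)

\section{Lower bounds for learning}
\label{sec:lower}
We now return to uniform samples.
\begin{theorem}
For every $\eps\in(0,1)$ there is $c>0$ such that the following holds for all large $d$. There are a polytope
$P_0\subset\BR^d$ and a family of polytopes $P\subset P_0$, each with at most $d+d^\eps$ facets and with
$\vol P\geq\frac\eps3\vol P_0$. Every SQ algorithm that, for each $P$ in this family, outputs with probability at least $1/2$ a
distribution within total variation distance $1-\eps$ of the uniform distribution on $P$, needs
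\begin{itemize}
  \item tolerance smaller than $d^{-c\log d/(\log\log d)^3}$, or
  \item more than $\exp(d^{\,c/\log\log d})$ queries.
\end{itemize}
\end{theorem}
\noindent
Proof: Take $R:=\lfloor c_0\log d/(\log\log d)^2\rfloor$ and $B:=R^3$, and apply Lemma \ref{copies} with $\beta:=\eps/2$.
If $c_0=c_0(\eps)>0$ is small enough, then $m_0+6B^2d_0\leq d^\eps$. Let $P_0$ be the product of $d_0$ copies of $Q_B$ and
one simplex of dimension $d-(2B^2+1)d_0$. Let $x\in\BR^{d_0}$ consist of the first coordinates of the copies of $Q_B$, and set
\[
   P:=P_0\cap\{x\in K\}.
\]
The simplex contributes at most $d$ inequalities, so $P$ has at most $d+d^\eps$ facets.

Let $\lambda$ be the uniform distribution on $P_0$. By Lemma \ref{shadow}, the law of $x$ under $\lambda$ has total variation
distance $O(d_0e^{-R^3/8})\leq n^{-R}$ from $\gamma$. Regarding $f_*$ as a function on $P_0$, we get $\int|f_*-\beta|\,d\lambda\leq2/n$.
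Call $P$ \emph{good} for a query $q$ if
\[
   \Big|\int q\cdot(\one_P-f_*)\,d\lambda\Big|\leq2n^{-R/30}.
\]
Apply Lemma \ref{copies} to the conditional expectation of $q$ given $x$, extended by 0 outside the range of $x$.
It shows that $P$ is good for any fixed $q$ with probability at least $1-e^{-n^{1/5}}$. Our family consists of the $P$ that
are good for $q=1$. They satisfy $\lambda(P)=\beta+O(1/n)\geq\eps/3$.

Consider an algorithm with tolerance $\tau\geq n^{-R/40}$ that stops after at most $e^{n^{1/6}}$ queries. Our oracle answers $q$ with
the reference value
\[
   \int qf_*\,d\lambda\Big/\int f_*\,d\lambda
\]
whenever this is admissible, and with the exact value otherwise. If $P$ is good for $q$ and for 1, the reference value has error
$O(n^{-R/30}/\beta)\leq\tau$.

Fix the random bits of the algorithm and run it on the reference values. This gives a list of queries and an output
distribution $\hat\mu$, none of which depends on $P$. Let $\rho$ be the density of the part of $\hat\mu$ that is absolutely continuous with respect to
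$\lambda$, and let $\rho_0:=\min(\rho,3/\eps)$. With probability $1-o(1)$, the polytope $P$ is good for all listed queries,
for 1, and for $\eps\rho_0/3$. In that case the real run also outputs $\hat\mu$, and one minus its total variation error equals
\[
   \int\min\Big(\rho,\frac{\one_P}{\lambda(P)}\Big)d\lambda
   \ \leq\ \int\rho_0\one_P\,d\lambda
   \ =\ \int\rho_0f_*\,d\lambda+o(1)\ \leq\ \beta+o(1)\ <\ \eps .
\]
After averaging over the random bits, we find a $P$ in the family on which the algorithm succeeds with probability $o(1)$.
Finally $\log n=\Theta(R\log R)=\Theta(\log d/\log\log d)$, with constants depending on $\eps$. So $n^{-R/40}$ and
$e^{n^{1/6}}$ give the stated bounds.
\QEDA

\medskip\noindent
In the Gaussian problem the examples are pairs $(x,\one_K(x))$ with $x\sim\gamma$, and queries are functions of these pairs.
The error of a hypothesis $\hat f:\BR^d\to\{0,1\}$ is $\gamma\{\hat f\neq\one_K\}$.
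\begin{theoremprime}
There is $c>0$ such that for every large $m$ there is a dimension $d=m^{\Theta(1/\log\log m)}$ with the following property.
Every SQ algorithm that learns intersections of $m$ halfspaces in $\BR^d$ under $\gamma$ to error $1/2-d^{-c}$, with
probability at least $1/2$, needs
\begin{itemize}
  \item tolerance smaller than $d^{-c\log m/(\log\log m)^2}$, or
  \item more than $\exp(d^{\,c})$ queries.
\end{itemize}
\end{theoremprime}
\noindent
Proof: Apply Lemma \ref{copies} with $\beta=1/2$ and $R=\lfloor c_0\log m/(\log\log m)^2\rfloor$, where $c_0$ is so small
that $m_0\leq m$. Put $d:=d_0$. The expectation of a query is
\[
   \int q(x,0)\,d\gamma+\int\big(q(x,1)-q(x,0)\big)\one_K(x)\,d\gamma .
\]
As reference value we take the same expression with $f_*$ in place of $\one_K$. Its error is at most $2n^{-R/30}$, except with probability
$e^{-n^{1/5}}$. As before, fix the random bits of an algorithm with tolerance at least $n^{-R/40}$ and at most $e^{n^{1/6}}$ queries.
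With probability $1-o(1)$ it outputs the hypothesis $\hat f$ of the reference run, and the error of $\hat f$ is
\[
   \int\hat f\,d\gamma+\int(1-2\hat f)\one_K\,d\gamma
   \ \geq\ \int\hat f\,d\gamma+\int(1-2\hat f)f_*\,d\gamma-n^{-R/30}\ \geq\ \frac12-\frac2n .
\]
The claim follows from $n\leq d\leq n^{10}$.
\QEDA

\section{Conclusions and outlook}
Averages of polynomial precision suffice to learn a simplex, but not a polytope with $d^\eps$ additional facets. In particular,
an efficient algorithm for polytopes with polynomially many facets cannot be obtained by feeding more approximate moments, or other
bounded statistics, into the methods of \cite{FJK,AGR}. The same holds for intersections of halfspaces under the Gaussian distribution.

Two questions remain. The first is whether the factors $\log\log$ can be removed. They come from the dimension $k=R^8$ and from the
length $L$ in Lemma \ref{onedim}. The second is whether hardness for all polynomial time algorithms follows from a standard
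cryptographic assumption. The polytope of Lemma \ref{block} comes from a fixed point theorem, and we do not know how to
simulate it in a reduction.

\clearpage
\appendix
\appendixpage
\section{Notation and standard facts}
Logarithms are natural. Constants in $O(\cdot)$ are absolute, except that they may depend on $\beta$ and $\eps$
where these occur. We write $\clip(t):=\max(-1,\min(1,t))$.

\medskip\noindent
{\bf Tail bounds:}\\
For $u\sim\gamma$ on $\BR^k$ and $0\leq t\leq k$ we have $\BP[\,||u|^2-k|>t]\leq2e^{-t^2/(8k)}$. For a uniform unit vector
$z\in\BR^n$ we have $\BP[|z_1|>t]\leq2e^{-nt^2/2}$.

\medskip\noindent
{\bf Hermite polynomials} (see \cite{ODonnell}, chapter 11){\bf:}\\
Let $X\sim N(0,1)$ and $He_j(t):=\BE(t+\sqrt{-1}X)^j$. The absolute values of the coefficients of $He_j$ add up to
$\BE(1+X)^j\leq(1+\sqrt j)^j$. From $He_j(X+t)=\sum_i\binom jit^{j-i}He_i(X)$ and orthogonality we get
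\begin{equation}
   \BE\,He_j(X+t)=t^j,\qquad \BE\,He_j(X+t)^2\leq(j+t^2)^j.\label{eq:hermite}
\end{equation}
For a multi-index $\alpha$ put $He_\alpha(u):=\prod_iHe_{\alpha_i}(u_i)$. The $He_\alpha/\sqrt{\alpha!}$ form an orthonormal basis
of $L^2(\gamma)$. For $u'\sim\gamma$, the operator $f\mapsto\BE f(\rho\,\cdot+\sqrt{1-\rho^2}\,u')$ multiplies $He_\alpha$ by $\rho^{|\alpha|}$.
Polynomials $h$ of degree at most $R$ satisfy $\|h\|_4\leq3^{R/2}\|h\|_2$.

\medskip\noindent
{\bf Laguerre functions} (see \cite{Szego}, sections 5.1 and 7.21){\bf:}\\
The Laguerre polynomials $\mathcal L_j(t)=\sum_i\binom ji(-t)^i/i!$ are orthonormal for the weight $e^{-t}$ on $t\geq0$.
There they satisfy $|\mathcal L_j(t)|\leq\min(e^{t/2},(1+t)^j)$. We use them in the form
\[
   \ell_j(x):=e^{-y}\mathcal L_j(2y),\qquad y=e^{-x}.
\]
Then $\int_\BR\ell_i\ell_j\,e^{-x}dx=\delta_{ij}/2$, and the standard recurrences give
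$2\ell_j'=j\ell_{j-1}+\ell_j-(j+1)\ell_{j+1}$. Consequently
\begin{equation}
   |\ell_j|\leq1,\qquad|\ell_j'|\leq j+1,\qquad|\ell_j''|\leq(j+2)^2.\label{eq:laguerre}
\end{equation}

\medskip\noindent
{\bf Gumbel variables:}\\
$G$ is standard Gumbel if $e^{-G}$ is standard exponential. So $\BE e^{tG}=\Gamma(1-t)$ for $t<1$.
Let $E_1<E_2<\dots$ be the points of a unit rate Poisson process on $(0,\infty)$, and let $X_1,X_2,\dots$ be i.i.d.\ positive
variables independent of it. The number of $i$ with $X_i/E_i>t$ is Poisson with mean $\BE X_1/t$. Hence
\begin{equation}
   \log\sup_i(X_i/E_i)\quad\hbox{has the law of}\quad\log\BE X_1+G.\label{eq:maxstable}
\end{equation}

\medskip\noindent
{\bf Brouwer's theorem:}\\
We use this form: If $\Phi$ is a continuous map from the closed unit ball of $\BR^D$ to $\BR^D$ with $\ip{\Phi(\theta)}\theta>0$
whenever $|\theta|=1$, then $\Phi$ has a zero.

\medskip\noindent
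{\bf Mutually unbiased bases:}\\
If $n$ is a power of 4, there are $n/2+1$ orthonormal bases of $\BR^n$ such that vectors from different bases have inner product
$\pm n^{-1/2}$ \cite{CS,CCKS}. Let $Z$ be their union. Clearly $\sum_zz^{\otimes2}$ is a multiple of the identity.
Let $M$ and $M_0$ be the averages of $z^{\otimes4}$ over $Z$ and over the unit sphere. Then
$\ip M{M_0}=\ip{M_0}{M_0}=3/(n(n+2))$. For each $z\in Z$ we have $\sum_{z'\in Z}\ip z{z'}^4=3/2$, so $\ip MM$ has the same value.
Hence $M=M_0$.

\section{Proof of Lemma \ref{shadow}}
Let $F(t):=\sum_{j=0}^B(-t^2/8)^j/j!$ on $[-1,1]$, and let $N:=2B-1$. The polynomial $-F''$ has degree $N-1$ and constant term $1/4$.
The absolute values of all its coefficients add up to at most $\frac5{16}e^{1/8}<\frac12$, which is the second derivative of
$e^{t^2/8}$ at 1. So the constant term exceeds the sum of the absolute values of the others.

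Let $y$ be uniform on the simplex $-1\leq y_1\leq\dots\leq y_N\leq1$. The density of $y_j$ is $\frac N2b_j(t)$, where
$b_j(t)$ is the probability that exactly $j-1$ among $N-1$ independent signs of mean $t$ are positive. For $i\leq N-1$, the
monomial $t^i$ is the expected product of the first $i$ signs. By conditioning on the number of positive signs we see that $t^i$ is a
linear combination of the $b_j$ with coefficients in $[-1,1]$. For $i=0$ all these coefficients are 1. Therefore
\[
   -F''=\sum_{j=1}^Nc_j\cdot\tfrac N2b_j\qquad\hbox{with}\qquad c_j\geq0,\qquad\sum_jc_j=-\int_{-1}^1F''<1.
\]
Put
\[
   H(t,y):=H_0-\tfrac12\sum_jc_j|t-y_j|,
\]
where $H_0\geq1$ is chosen such that $\BE H(0,y)=1$. Then $H>0$. The function $\BE H(t,y)$ is even and has second derivative $F''$,
so it equals $F(t)$. Since the $y_j$ are ordered,
\[
   \sum_jc_j|t-y_j|=\max_{0\leq i\leq N}\Big(\sum_{j\leq i}c_j(t-y_j)-\sum_{j>i}c_j(t-y_j)\Big).
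\]
Thus the conditions ``$y$ lies in the simplex and $0\leq h\leq H(t,y)$'' amount to $2N+3$ linear inequalities in $(t,y,h)$.
For fixed $t$, the volume of their solution set is proportional to $F(t)$.

Define $Q_B$ by a first coordinate $x$ with $t:=2x/\sqrt B\in[-1,1]$, together with $B$ separate pairs $(y,h)$ that
satisfy these conditions. The dimension is $1+B(N+1)=2B^2+1$, and there are $2+B(2N+3)\leq6B^2$ inequalities.
Since $|F(t)-e^{-t^2/8}|\leq8^{-B}$, the density of $x$ is proportional to
\[
   F(t)^B=e^{-x^2/2}\big(1+O(B\,8^{-B})\big)\qquad\hbox{on}\quad|x|\leq\sqrt B/2 .
\]
The Gaussian mass outside this interval is at most $2e^{-B/8}$.
\QEDA

\section{Proof of Lemma \ref{onedim}}
{\bf An exact solution.}
Put $\eta:=4\kappa=1/(4L)$ and
\[
   g_0(x):=e^{-\kappa x}\Big(1+\big(\tfrac12+\eta x\big)^2\Big).
\]
Then
\[
   v_0(s):=e^{\kappa s}\,\BE g_0(s+G)=\BE\Big[e^{-\kappa G}\Big(1+\big(\tfrac12+\eta s+\eta G\big)^2\Big)\Big]
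\]
is a quadratic polynomial. It is $O(1+s^2)$ and at least $\Gamma(1+\kappa)\geq3/4$, which gives b).

For $|x|\leq L$ the number $t:=\frac12+\eta x$ lies in $[\frac14,\frac34]$. So on this interval $\frac12\leq g_0\leq2$ and
\begin{equation}
   (\log g_0)'=\eta\Big(\frac{2t}{1+t^2}-\frac14\Big)\in\Big[\frac\eta5,\frac{3\eta}4\Big],\qquad
   (\log g_0)''=\frac{2\eta^2(1-t^2)}{(1+t^2)^2}\geq\frac{\eta^2}3.\label{eq:slack}
\end{equation}
Let $g_1$ be equal to $g_0$ on $[-L,L]$, to $g_0(-L)$ for $x\leq-L$, and to $g_0(L)e^{\eta(x-L)}$ for $x\geq L$.
Both $g_0$ and $g_1$ are $O(e^{\eta|x|})$ on $\BR$.

\medskip\noindent
{\bf The correction.}
For $0\leq j<r$ we have
\begin{equation}
   \int_{|x|\geq L-1}e^{\eta|x|}\,|\ell_j(x)|\,e^{-x}dx=O(r^{-5}).\label{eq:tail}
\end{equation}
For $x\geq L-1$ this follows from $|\ell_j|\leq1$ and $\eta L=1/4$. For $x\leq-L+1$ we have $y=e^{-x}\geq r^5/e$, so
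$|\ell_j|\leq e^{-y}(1+2y)^r\leq e^{-y/2}$, and this part is at most $\int_{r^5/e}^\infty ye^{-y/2}dy$.

Choose a smooth $\omega:\BR\to[0,1]$ with support in $[-L,L]$, equal to 1 on $[-L+1,L-1]$, and with $\omega',\omega''=O(1)$. We look for
\[
   g:=g_1+\omega\sum_{i<r}c_i\ell_i
\]
such that
\begin{equation}
   \int_\BR(g-g_0)\,\ell_j\,e^{-x}dx=0\qquad\hbox{for}\quad0\leq j<r.\label{eq:orth}
\end{equation}
This is an $r\times r$ linear system for the $c_i$. By \eqref{eq:tail} its matrix has entries $\delta_{ij}/2+O(r^{-5})$, and its right hand
side has entries $O(r^{-5})$. So it has a solution with $c_i=O(r^{-5})$.

By \eqref{eq:laguerre}, the function $g-g_1$ and its first two derivatives are $O(r^{-2})=o(\eta^2)$. In view of \eqref{eq:slack},
$\psi:=\log g$ is therefore convex on $[-L,L]$ with slope in $(0,\eta)$. It is continuous, has slope 0 to the left of $-L$, and has slope $\eta$ to the right of $L$.
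Hence it is convex and nondecreasing on $\BR$, and a) holds.

\medskip\noindent
{\bf The remainder.}
Consider
\[
   \Delta(\zeta):=\int_0^\infty(g-g_0)(-\log y)\,e^{-\zeta y}\,dy .
\]
Since $(g-g_0)(-\log y)=O(y^\eta+y^{-\eta})$, this function is analytic and $O(1)$ on the disc $|\zeta-1|\leq1/2$.
The $\ell_j$ with $j<r$ span the same space as the $y^je^{-y}$ with $j<r$. So by \eqref{eq:orth}, $\Delta$ has a zero of order $r$ at 1,
and the Schwarz lemma gives $\Delta(\zeta)=O((2|\zeta-1|)^r)$.

The variable $e^{-(s+G)}$ is exponential with rate $e^s$, so $\BE(g-g_0)(s+G)=e^s\Delta(e^s)$.
Now c) follows from $|e^s-1|\leq2|s|$.
\QEDA

\section{Proof of Lemma \ref{randomconvex}}
Apply Lemma \ref{onedim} with $r:=64R$ and put
\[
   W:=w/\kappa=O(R\log^2R),\qquad s(u):=\frac{W(|u|^2-k)}{2k},\qquad v(u):=v_0(s(u)).
\]
We have $W\leq R^2/2$. This gives the stated bounds for $v$, and also $4|s(u)|\leq1/R$ on $S$.

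Let $c_1,c_2,\dots\sim N(0,\frac WkI_k)$ be independent, and let $E_1<E_2<\dots$ be an independent unit rate Poisson process.
For $M:=\lceil e^{3W}\rceil+1$ define
\[
   X_i(u):=e^{\ip{c_i}u-W/2},\qquad N_M(u):=\max_{i\leq M}\log\frac{X_i(u)}{E_i},
\]
and let $N_\infty(u)$ be the corresponding supremum over all $i$. The function $N_M$ is a maximum of $M$ affine functions.

Fix $u\in S$ and write $s=s(u)$. Then $\BE X_i=e^s$ and $\BE X_i^2=e^{W+4s}$. By \eqref{eq:maxstable}, $N_\infty(u)$ has the law of $s+G$.
Furthermore
\[
   \BE\big(e^{N_\infty}-e^{N_M}\big)^2\leq\sum_{i>M}\BE\frac{X_i^2}{E_i^2}
   =\sum_{i>M}\frac{e^{W+4s}}{(i-1)(i-2)}=O(e^{-2W}).
\]
By part a) of Lemma \ref{onedim}, we have $e^{\psi(x)}=O(1+e^{x/4})$, and $y\mapsto e^{\psi(\log y)}$ has Lipschitz constant $O(e^L)$. Hence
\[
   \BE e^{\psi(N_M)}=\BE e^{\psi(s+G)}+O(e^{L-W}),\qquad \BE e^{2\psi(N_M)}\leq\BE e^{2\psi(s+G)}=O(1).
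\]
Here $e^{L-W}\leq\Lambda^{-8}$, because $W\geq w=120\log\Lambda$.

Let $\tilde\psi$ agree with $\psi$ outside $[-L,L]$ and interpolate it linearly inside, on a grid of mesh at most $\Lambda^{-8}$.
Then $|\tilde\psi-\psi|\leq\Lambda^{-8}$, and $\tilde\psi$ is a maximum of $O(L\Lambda^8)$ nondecreasing affine functions. So
\[
   \varphi_0:=\tilde\psi\circ N_M
\]
is a maximum of $O(L\Lambda^8M)=\exp(O(R\log^2R))$ affine functions, and $\BE e^{2\varphi_0(u)}=O(1)$.

Finally $\BE e^{\ip au-w/2}=e^{\kappa s}$. With part c) of Lemma \ref{onedim} and $(4|s|)^r\leq R^{-64R}=\Lambda^{-8}$ we obtain
\[
   \BE e^{\varphi(u)}=e^{\kappa s}\,\BE e^{\psi(s+G)}+O(\Lambda^{-8})=v(u)+O(\Lambda^{-8}).
\]
\QEDA

\section{Proof of Lemma \ref{block}}
{\bf Polynomials.}
Let $h_1,\dots,h_D$ be the orthonormal Hermite polynomials of degree at most $R$ on $\BR^k$, so $D=\binom{k+R}R\leq\Lambda$.
The absolute values of the coefficients of each $h_j$ add up to at most $R^R$. Hence $|h_j|\leq R^R(2k)^{R/2}\leq\Lambda$ on $S$.

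For a polynomial $h$ of degree at most $R$, the integral of $h^2$ outside $S$ is at most
$3^R\|h\|_2^2\,\gamma(\BR^k\setminus S)^{1/2}=o(\|h\|_2^2)$. Since $v\geq3/4$, the matrix
\[
   \Sigma_{ij}:=\int_Sv\,h_ih_j\,d\gamma\qquad\hbox{satisfies}\qquad\Sigma\succeq\tfrac12I .
\]

Put $\sigma^2:=w/k$. Define a polynomial $\chi_j(a)$ by replacing each monomial $u^\alpha$ of $h_j$ with
$\sigma^{-|\alpha|}He_\alpha(a/\sigma)$. Let $\BE_u$ be the expectation after reweighting the law of $a$ proportionally to $e^{\ip au}$.
Under this law $a/\sigma\sim N(\sigma u,I)$. By \eqref{eq:hermite}, the replacement of $u^\alpha$ has mean $u^\alpha$, and for $u\in S$ its second
moment is at most $(R/\sigma^2+|u|^2)^{|\alpha|}\leq(3k)^R$. Therefore
\begin{equation}
   \BE_u\chi_j=h_j(u),\qquad\BE_u\chi_j^2\leq R^{2R}(3k)^R\leq\Lambda^2\qquad\hbox{for}\quad u\in S.\label{eq:dual}
\end{equation}

\medskip\noindent
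{\bf One cut.}
Put $\delta:=\Lambda^{-5}$ and $N:=\lceil e^{2w}\rceil$. Define $b$ by $DNe^{-b}=p$, so that $b\geq2w$. Take $\varphi$, with its vector $a$, from
Lemma \ref{randomconvex}, and let $Y$ be an independent standard exponential variable. For $t\in[-1,1]$ define
\[
   H_j(t):=\big\{u:\varphi(u)+Y+t\clip(\delta\chi_j(a))>b\big\}.
\]
All these sets are contained in $\bar H:=\{u:\varphi(u)+Y+1>b\}$. The complement of $H_j(t)$ is an intersection of
$\exp(O(R\log^2R))$ halfspaces. Almost surely no affine piece of $\varphi$ is constant, so all level sets of $\varphi$ are null sets.
Then $\one_{H_j(t)}$ depends continuously on $t$ in $L^2(\gamma)$.

Fix $u\in S$. Given $a$ and $\varphi_0$, the probability that $u\in H_j(t)$ is $\min(1,X)$ with
\[
   X=e^{\varphi(u)+t\clip(\delta\chi_j(a))-b}.
\]
We have $X-X^2\leq\min(1,X)\leq X$, and Lemma \ref{randomconvex} gives $\BE X^2=O(e^{w-2b})$.
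Also $e^{t\clip(y)}=1+ty+O(y^2)$ for all real $y$. Since $a$ and $\varphi_0$ are independent, \eqref{eq:dual} yields
\[
   \BE X=e^{-b}\,\BE e^{\varphi(u)}\cdot\big(1+t\delta h_j(u)+O(\delta^2\Lambda^2)\big).
\]
Together with $\delta^2\Lambda^2=\Lambda^{-8}$, $e^{w-b}\leq\Lambda^{-8}$ and $v=O(1)$ on $S$, this shows
\begin{equation}
   \BP[u\in H_j(t)]=e^{-b}\Big(v(u)\big(1+t\delta h_j(u)\big)+O(\Lambda^{-8})\Big).\label{eq:mean}
\end{equation}
Similarly $\BP[u\in\bar H]\leq e^{1-b}\,\BE e^{\varphi(u)}=O(e^{-b})$.

For two points $u,u'\in S$ we bound a minimum by a geometric mean, and then apply the Cauchy--Schwarz inequality to the terms with $\varphi_0$:
\[
   \BP[u,u'\in\bar H]\leq e^{1-b}\,\BE e^{(\varphi(u)+\varphi(u'))/2}=O\big(e^{-b-w/2+\sigma^2|u+u'|^2/8}\big).
\]
For independent $u,u'\sim\gamma$ the mean of $e^{\sigma^2|u+u'|^2/8}$ is $(1-\sigma^2/2)^{-k/2}=O(e^{w/4})$, because $w^2\leq k$.
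Since $Ne^{-b}\leq p$ and $e^{-w/4}=p^3$, we get
\begin{equation}
   N\cdot\BE\,\gamma(S\cap\bar H)^2=O(Ne^{-b-w/4})=O(p^4).\label{eq:second}
\end{equation}

\medskip\noindent
{\bf A family of polytopes.}
For each $j\leq D$ and $l\leq N$ take an independent copy of $(a,\varphi_0,Y)$. Denote the corresponding copies of $H_j(t)$ and $\bar H$
by $H_{jl}(t)$ and $\bar H_{jl}$. For $\theta\in[-1,1]^D$ put
\[
   t_{jl}(\theta):=\clip\big(N(1+\theta_j)-2l+1\big).
\]
As $\theta_j$ grows, these numbers move from $-1$ to $1$ one after the other. So for each $j$ they consist of an initial
segment of values $1$, at most one intermediate value, and a final segment of values $-1$. Their sum is $N\theta_j$. Define
\begin{eqnarray*}
   C(\theta)&:=&[-k,k]^k\setminus\bigcup_{j,l}H_{jl}(t_{jl}(\theta)),\\
   \Phi_i(\theta)&:=&\int h_i\cdot\big(1-\one_{C(\theta)}e^V\big)\,d\gamma\qquad(i\leq D).
\end{eqnarray*}
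Since $DN=\Lambda^{O(1)}$, the set $C(\theta)$ is given by $\exp(O(R\log^2R))$ linear inequalities.
On the cube $[-k,k]^k\supset S$ we have $0\leq V=O(pk^6)\leq1/2$, so
\begin{equation}
   \big|1-\one_{C(\theta)}e^V\big|\leq1.\label{eq:bounded}
\end{equation}
Almost surely $\Phi$ is continuous. We claim that for each $i$
\begin{equation}
   \BE\sup_\theta\Big|\Phi_i(\theta)-\frac{p\delta}D(\Sigma\theta)_i\Big|=O(p\Lambda^{-8}).\label{eq:linear}
\end{equation}

\medskip\noindent
{\bf Proof of \eqref{eq:linear}.}
By \eqref{eq:bounded}, the complement of $S$ contributes at most $\gamma(\BR^k\setminus S)^{1/2}\leq p^2$ to $\Phi_i$.
For $u\in S$, let $\nu_\theta(u)$ be the number of cuts $H_{jl}(t_{jl}(\theta))$ that contain $u$, and let $\bar\nu(u)\geq\nu_\theta(u)$ be the
number of sets $\bar H_{jl}$ that contain $u$. We have $V=O(p)$ on $S$. Distinguishing the cases $\nu_\theta=0$ and $\nu_\theta\geq1$ gives
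\[
   \big|1-\one_{C(\theta)}e^V-(\nu_\theta-V)\big|\leq O(p^2)+O(p)\,\bar\nu+\bar\nu(\bar\nu-1).
\]
The right hand side does not depend on $\theta$. Its expectation is $O(p^2)$, because $\bar\nu$ is a sum of independent indicators with
$\BE\bar\nu=O(p)$. Hence, up to an error whose supremum over $\theta$ has expectation $O(p^2)$, the value $\Phi_i(\theta)$ equals
\[
   \sum_{j,l}X_{jl}(t_{jl}(\theta))-\int_Sh_iV\,d\gamma,\qquad\hbox{where}\quad X_{jl}(t):=\int_{S\cap H_{jl}(t)}h_i\,d\gamma .
\]
By \eqref{eq:mean} and $\sum_lt_{jl}=N\theta_j$, the expectation of this expression is
$\frac{p\delta}D(\Sigma\theta)_i+O(p\Lambda^{-8})$, uniformly in $\theta$.

It remains to bound the fluctuation. Fix $j$ and note that $|X_{jl}(t)|\leq\Lambda\,\gamma(S\cap\bar H_{jl})$. The centered sum over $l$
consists of three parts:
\begin{itemize}
  \item an initial partial sum of the independent variables $X_{jl}(1)-\BE X_{jl}(1)$,
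  \item a final partial sum of the independent variables $X_{jl}(-1)-\BE X_{jl}(-1)$,
  \item at most one further term.
\end{itemize}
By Doob's $L^2$ inequality and \eqref{eq:second}, the largest absolute value of a partial sum of either kind has expectation $O(\Lambda p^2)$.
The further term is bounded by $\Lambda\big(\sum_l\gamma(S\cap\bar H_{jl})^2\big)^{1/2}$ plus the mean of this quantity, and the mean is
again $O(\Lambda p^2)$. Summing over $j$ gives $O(D\Lambda p^2)=O(p\Lambda^{-8})$, which proves \eqref{eq:linear}.

\medskip\noindent
{\bf Conclusion.}
Summing \eqref{eq:linear} over $i$, we find a realization of the cuts for which $\Phi$ is continuous and
\[
   \Big|\Phi(\theta)-\frac{p\delta}D\Sigma\theta\Big|=O(p\Lambda^{-7})\qquad\hbox{for all }\theta .
\]
For $|\theta|=1$ this gives $\ip{\Phi(\theta)}\theta\geq\frac12p\Lambda^{-6}-O(p\Lambda^{-7})>0$. By Brouwer's theorem there is a
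$\theta$ with $\Phi(\theta)=0$.

Put $C:=C(\theta)$ and $\xi:=\one_Ce^V-1$. Then $\xi$ is orthogonal to all $h_i$, and $|\xi|\leq1$ by \eqref{eq:bounded}.
Since $\xi$ has mean zero and its positive part is at most $2V$, we have $\|\xi\|_2^2\leq\|\xi\|_1\leq4\int V\,d\gamma=O(p)$.
\QEDA

\section{Proof of Lemma \ref{hide}}
For $I\subseteq Z$ write $\xi_I^A(x):=\prod_{z\in I}\xi(x^\top Az)$. Order $Z$ arbitrarily and put $J:=\lfloor R/40\rfloor$.
Multiply out the product in \eqref{eq:product}, and group the subsets with at least $J$ elements by their first $J$ elements:
\[
   \prod_{z\in Z}\big(1+\xi^A_{\{z\}}\big)=\sum_{|I|<J}\xi_I^A+\sum_{|I|=J}\xi_I^A\prod_{z>\max I}\big(1+\xi^A_{\{z\}}\big).
\]
Since $0\leq1+\xi\leq e^V$ and $V\geq0$, the last product lies in $[0,e^U]$. With $\tilde q:=qe^{-U}$, which is bounded by 1 and does not depend on $A$, we get
\begin{equation}
   \Big|\int q\cdot(\one_{K_A}-e^{-U})\,d\gamma\Big|\leq\sum_{1\leq|I|<J}|\ip{\tilde q}{\xi_I^A}|+\sum_{|I|=J}\|\xi_I^A\|_1.\label{eq:split}
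\end{equation}
Here inner products and norms refer to $\gamma$. Each of the two sums has at most $n^{2J}\leq n^{R/20}$ terms.

\medskip\noindent
{\bf Terms with $J$ factors.}
Write the Gram matrix of $I$ as $\mathrm{Id}+\Delta$, so that $\mathrm{tr}\,\Delta^2\leq J^2/n$. The joint law of the vectors
$(x^\top Az)_{z\in I}$ has a density with respect to the standard Gaussian measure on $\BR^{Jk}$. The squared $L^2$ norm of this density is
$\det(\mathrm{Id}-\Delta^2)^{-k/2}\leq4$, because $kJ^2=o(n)$. By the Cauchy--Schwarz inequality,
\[
   \|\xi_I^A\|_1\leq2\|\xi\|_2^J\leq n^{-4J},
\]
where we used $\|\xi\|_2=O(\sqrt p)=O(n^{-5})$. So the second sum in \eqref{eq:split} is at most $n^{-2J}\leq n^{2-R/20}$.

\medskip\noindent
{\bf Terms with fewer factors.}
Fix $I$ with $1\leq|I|<J$. Call $A$ and $A'$ \emph{separated} if $|\ip{Az}{A'z'}|\leq n^{-1/3}$ for all $z,z'\in I$.
Two independent Haar matrices fail to be separated with probability at most $\pi_0:=2J^2e^{-n^{1/3}/2}$.

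Let $A$ and $A'$ be separated. Then the $2|I|$ unit vectors $Az$ and $A'z$ with $z\in I$ have pairwise inner products at most $n^{-1/3}$ in absolute value.
Let $z_0$ be one of them, and let $\rho$ be the length of its projection onto the span of the others. The Gram matrix of the others has
eigenvalues at least $1/2$, so $\rho^2\leq4Jn^{-2/3}\leq n^{-1/2}$.

Condition on the vectors $x^\top y$ for all $y$ in this span. This fixes all factors of $\xi_I^A\xi_I^{A'}$ except $\xi(x^\top z_0)$,
and their product is bounded by 1. Moreover $x^\top z_0=\rho u+\sqrt{1-\rho^2}\,u'$, where $u,u'$ are standard Gaussian, $u$ is fixed by the
conditioning, and $u'$ is independent of it. Since $\xi$ has no Hermite components of degree at most $R$,
\begin{equation}
   |\ip{\xi_I^A}{\xi_I^{A'}}|\leq\rho^{R+1}\|\xi\|_2\leq n^{-R/4}.\label{eq:pair}
\end{equation}

Let $\mathcal B$ be the set of $A$ with $|\ip{\tilde q}{\xi_I^A}|>n^{-R/10}$, let $\mu$ be its Haar measure, and put $N:=\lceil2n^{R/5}\rceil$.
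Suppose that $\mu>N\sqrt{\pi_0}$. Among $N$ independent Haar matrices conditioned to lie in $\mathcal B$, some pair fails to be separated with
probability at most $N^2\pi_0/\mu^2<1$. So there are pairwise separated $A_1,\dots,A_N\in\mathcal B$. For suitable signs,
$\|\tilde q\|_2\leq1$ and \eqref{eq:pair} give
\[
   n^{-R/5}<\Big\|\frac1N\sum_{i=1}^N\pm\xi_I^{A_i}\Big\|_2^2\leq\frac1N+n^{-R/4}\leq n^{-R/5},
\]
a contradiction. Hence $\mu\leq N\sqrt{\pi_0}$.

By a union bound over $I$, the first sum in \eqref{eq:split} is at most $n^{R/20-R/10}$, except with probability
$n^{R/20}N\sqrt{\pi_0}$. This probability is at most $e^{-n^{1/4}}$, because $R\leq\log n$.
Finally $n^{-R/20}+n^{2-R/20}\leq n^{-R/25}$.
\QEDA

\section{Proof of Lemma \ref{copies}}
Each $x^\top z$ is standard Gaussian. By the bounds on $v$ in Lemma \ref{randomconvex}, both $\bar U:=\int U\,d\gamma$ and $\|U\|_2$ are of
order $|Z|\,p=\Theta(n^{-8})$. Put
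\[
   T:=\lceil\log(1/\beta)/\bar U\rceil=O(n^8),\qquad d_0:=Tnk\in[n,n^{10}].
\]
For independent Haar matrices $A_1,\dots,A_T$ define
\[
   K:=K_{A_1}\times\dots\times K_{A_T},\qquad f_*(x_1,\dots,x_T):=\exp\Big(-\sum_{t=1}^TU(x_t)\Big).
\]
The number of inequalities defining $K$ is $T|Z|$ times the number of facets of $C$, hence $\exp(O(R\log^2R))$.

The sum $\sum_tU(x_t)$ has mean $\log(1/\beta)+O(n^{-8})$ and variance $O(n^{-8})$. Since $e^{-y}$ is 1-Lipschitz for $y\geq0$,
we get $\int|f_*-\beta|\,d\gamma=O(n^{-4})\leq1/n$.

Now exchange the factors one at a time:
\[
   \int q\cdot(\one_K-f_*)\,d\gamma=\sum_{t=1}^T\int q_t\cdot\big(\one_{K_{A_t}}-e^{-U}\big)\,d\gamma ,
\]
where $q_t(x_t)$ is the integral of
\[
   q(x_1,\dots,x_T)\prod_{i<t}\one_{K_{A_i}}(x_i)\prod_{i>t}e^{-U(x_i)}
\]
over all $x_i$ with $i\neq t$. The function $q_t$ is bounded by 1 and independent of $A_t$. By Lemma \ref{hide} and a union bound,
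the absolute value of the sum is at most $Tn^{-R/25}\leq n^{-R/30}$, except with probability $Te^{-n^{1/4}}\leq e^{-n^{1/5}}$.
\QEDA

\end{document}
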